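\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cP}{\mathcal{P}}

\title{Exact Coherence Thresholds for Vector-Coordinate SoS\\ Above the Design Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact lower bound that degree-$4\tau$ Sum-of-Squares in vector coordinates certifies for the coherence of $N$ unit vectors in $\C^d$, provided that $d\ge5\lceil\tau/2\rceil+1$ and that $N$ is at least the Fisher-type bound $D_\tau$ for projective $\tau$-designs. The degree may therefore be linear in $d$, with $N$ exponential. For quartic constraints, the answer is Levenshtein's bound of order $\tau$: no proof of this degree does better, however many vectors it couples. For $2\times2$ Hermitian semidefinite constraints, the answer is a different explicit root, which is strictly smaller when $N>D_\tau$. Both formulas hold for all $d\ge2$ and all $\tau$ once $N\ge(2\tau+2)D_\tau$. The pseudoexpectation is a signed measure obtained by sampling from Haar measure without replacement. Letting $N\to\infty$ gives, in every dimension and degree, the exact norm of multiplication by an inner product on polynomials in Haar-random bases. This extends Sarkar's affine multiplier bound.
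\end{abstract}

\section{Introduction}

The \emph{coherence} of unit vectors $x_1,\ldots,x_N\in\C^d$ is
\[
\max_{a\ne b}|\ip{x_a}{x_b}|.
\]
A union of mutually unbiased bases has coherence $1/\sqrt d$. Sarkar \cite{Sarkar} proved that degree-four Sum-of-Squares (SoS) in the coordinates of the vectors gives no bound on the number of such bases. His pseudoexpectation consists of independent Haar-random bases. For the $2\times2$ semidefinite encoding, the key estimate is that multiplication by $\ip xy$ has norm at most $1/d$ on affine functions.

Independent samples do not see $N$, so they can only show that SoS proves no bound at all. This paper asks what replaces them when SoS does prove a bound. Given $N$, $d$ and a degree, exactly how much coherence can each encoding certify?

To state the answer, put
\[
D_n=\binom{d+\lceil n/2\rceil-1}{d-1}\binom{d+\lfloor n/2\rfloor-1}{d-1},
\]
the Fisher-type lower bound for the size of a projective $n$-design \cite{DGS,Hoggar82}. Let $K_0,K_1,\ldots$ be the orthogonal polynomials for the weight $|r|(1-r^2)^{d-1}$ on $[-1,1]$, normalized by $K_n(1)=D_n$. For $\tau\ge1$ and $N\ge D_\tau$, let $\alpha_\tau(N)$ and $\beta_\tau(N)$ be the largest roots of
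\begin{equation}\label{eq:AB}
\begin{aligned}
A&=(N-D_{\tau-1})K_\tau-(N-D_\tau)K_{\tau-1},\\
B&=(N-D_{\tau-1})K_{\tau+1}-(N-D_{\tau+1})K_{\tau-1},
\end{aligned}
\end{equation}
respectively. The number $\beta_\tau(N)$ is Levenshtein's lower bound of order $\tau$ on coherence, normally used for $D_\tau\le N\le D_{\tau+1}$ \cite{Lev92,Lev98}. For example,
\[
\alpha_1(N)=\beta_1(N)^2=\frac{N-d}{d(N-1)},
\qquad
\beta_2(N)^2=\frac{2N-d^2-d}{(d+1)(N-d)}.
\]
Thus $\beta_1$ is the Welch bound, and $\beta_2(d(d+1))=1/\sqrt d$ is the bound $d+1$ on mutually unbiased bases.

Our main result, Theorem~\ref{thm:main}, concerns the range
\[
d\ge5\lceil\tau/2\rceil+1,\qquad N\ge D_\tau .
\]
There, degree-$4\tau$ SoS refutes coherence at most $c$ in the quartic encoding if and only if $c<\beta_\tau(N)$. In the semidefinite encoding it does so if and only if $c<\alpha_\tau(N)$. The same holds for arbitrary $d\ge2$ and $\tau$ if $N\ge(2\tau+2)D_\tau$. For large $d$, the first range contains the Levenshtein interval of every $N$ between $d$ and $2^{1.55d}$.

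The pseudoexpectation treats Haar measure $\mu$ as an urn containing $N$ lines. It draws the first line from $\mu$, the second from $(N\mu-\delta_{x_1})/(N-1)$, and so on. These are signed measures, and the work lies in proving that they are positive on squares all the way down to $N=D_\tau$. We show that a negative square in the fewest variables can be chosen to satisfy a mean-value identity. Minimality then justifies a union bound for the signed measure, and the identity makes that union bound strong enough.

The closest earlier results are Sarkar's theorems and the theorem of Sidelnikov and Levenshtein that Levenshtein's polynomials are optimal in Delsarte's linear program among polynomials of no larger degree \cite{Sid,Lev92}. The latter concerns proofs built from one function of two points. In the stated range we extend it to all SoS proofs of the corresponding degree. The quartic certificate and the quadrature method used below are Levenshtein's. The urn formula is studied by Carlier, Friesecke and V\"ogler \cite{CFV}, who note that it need not be nonnegative for a general measure. Using it outside its probabilistic range follows Grigoriev's knapsack lower bound \cite{Grig} and Potechin's treatment of symmetric problems \cite{Pot}. Other limitations of relaxations for unbiased bases appear in \cite{BDK,GP}, and Kunisky and Yu \cite{KY} find exact SoS degrees for rank principles.

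\section{Vector-coordinate coherence systems}

Fix $d\ge2$ and $c>0$. The variables are the real and imaginary parts of $x_1,\ldots,x_N\in\C^d$, subject to $\|x_a\|^2=1$. Inner products are conjugate-linear in the first argument, and $z_{ab}=\ip{x_a}{x_b}$. For all $a\ne b$, the \emph{quartic system} imposes
\[
c^2-|z_{ab}|^2\ge0,
\]
and the \emph{semidefinite system} imposes
\[
M(z_{ab})=\begin{pmatrix}c&z_{ab}\\ \overline{z_{ab}}&c\end{pmatrix}\succeq0.
\]

Polynomials may have complex coefficients. A \emph{refutation of degree $t$} is an identity
\[
-1=\sum_k|F_k|^2+\sum_k g_k^*C_kg_k+\sum_k h_ke_k,
\]
where the $C_k$ are inequality constraints, the $e_k$ are equations, and
\[
2\deg F_k\le t,\qquad 2\deg g_k+\deg C_k\le t,\qquad \deg(h_ke_k)\le t.
\]
A linear functional that sends $1$ to $1$, is nonnegative on terms of the first two kinds, and vanishes on the third is a \emph{pseudoexpectation of degree $t$}. Its existence excludes a refutation.

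Let $X$ be the unit sphere of $\C^d$. Division by the polynomials $\|x_a\|^2-1$ does not raise degree, and the remainder vanishes on $X^N$ only if it is zero. We therefore regard polynomials as functions on $X^N$.

For $g=(-zF/c,\,F)$ we have
\begin{equation}\label{eq:simulate}
c\,g^*M(z)g=(c^2-|z|^2)|F|^2.
\end{equation}
So a quartic refutation of degree $t$ gives a semidefinite refutation of degree $t+2$.

A polynomial has \emph{charge} $k$ in $x_a$ if the substitution $x_a\mapsto e^{i\theta}x_a$ multiplies it by $e^{ik\theta}$. Charge zero is called \emph{neutral}. Every polynomial is a sum of polynomials of no larger degree that have a charge in each variable.

\section{The overlap functional}

Let $\mu$ be the uniform probability measure on $X$. For $|w|\le1$, let $\pi_w$ be the $U(d)$-invariant probability measure on pairs with $\ip xy=w$. If $x,y$ are independent with law $\mu$, then $|\ip xy|$ with a random sign has law
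\[
\lambda(dr)=(d-1)|r|(1-r^2)^{d-2}\,dr,\qquad -1\le r\le1.
\]
For a polynomial $P(r)$ and real $N>1$, define
\[
\varepsilon(P)=\frac{P(1)+P(-1)}2,
\qquad
\lambda_N(P)=\frac{N\lambda(P)-\varepsilon(P)}{N-1}.
\]
If $f$ is even or odd, let $\hat f(z)$ be obtained by the substitutions $r^{2j}\mapsto|z|^{2j}$ and $r^{2j+1}\mapsto z|z|^{2j}$.

We use the standard theory of spherical harmonics on $X$ \cite[Chapter 12]{Rudin}. For an orthonormal basis $(Y_{n,s})_s$ of the harmonics of bidegree $(\lceil n/2\rceil,\lfloor n/2\rfloor)$,
\begin{equation}\label{eq:addition}
\sum_s\overline{Y_{n,s}(x)}\,Y_{n,s}(y)=\hat G_n(\ip xy).
\end{equation}
Here $G_n$ is a real polynomial with the degree and parity of $n$ and with positive leading coefficient. Moreover,
\[
\lambda(G_iG_j)=\delta_{ij}G_i(1),\qquad G_n(1)+G_{n-2}(1)+\cdots=D_n .
\]

Write $P^{[n]}$ for the part of $P$ with the parity of $n$. If $\deg P\le n+1$, then $\lambda((G_n+G_{n-2}+\cdots)P)=P^{[n]}(1)$. Taking $P$ divisible by $1-r^2$ shows that $K_n=G_n+G_{n-2}+\cdots$. Hence
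\begin{equation}\label{eq:reproduce}
\lambda(K_nP)=P^{[n]}(1),\qquad
\lambda_N(K_nP)=\frac{N-D_n}{N-1}P^{[n]}(1)
\qquad(\deg P\le n+1).
\end{equation}

\begin{lemma}[Fisher inequality]\label{lem:fisher}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $P\ge0$ on $[-1,1]$ and $\deg P\le2n+1$, then $\varepsilon(P)\le D_n\lambda(P)$.
\item If $\Phi(x,y)$ has degree at most $2t$, then $\int\Phi\,d\pi_r$ is a polynomial of degree at most $t$ in $r\in[-1,1]$.
\item Let $\Phi(u,y)\ge0$ be a $U(d)$-invariant polynomial of degree at most $2t$, where $u$ is a tuple of unit vectors. If $\Phi$ is neutral in $y$, then for all $u$ and $y_0$,
\[
\Phi(u,y_0)\le D_{\lfloor t/2\rfloor}\int\Phi(u,y)\,d\mu(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), replace $P$ by its even part. The Markov--Luk\'acs theorem \cite{Szego} gives $P=f^2+(1-r^2)g^2$ with $\deg f\le n$. By \eqref{eq:reproduce} and Cauchy--Schwarz,
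\[
\varepsilon(P)=f^{[0]}(1)^2+f^{[1]}(1)^2\le D_n\lambda(f^2)\le D_n\lambda(P).
\]

By the first fundamental theorem of invariant theory, an invariant polynomial of degree at most $2t$ in unit vectors is a polynomial of degree at most $t$ in inner products of distinct vectors. Averaging over $U(d)$ gives (b). In (c), it follows that $\Phi(u,\cdot)$ has degree at most $t$. Its average over the stabilizer of $y_0$ is $P(|\ip{y_0}y|)$, where $P$ is even, nonnegative and of degree at most $t$. Now apply (a).
\end{proof}

We also allow $N=\infty$. In that case $\lambda_\infty=\lambda$, $A=K_\tau-K_{\tau-1}$ and $B=K_{\tau+1}-K_{\tau-1}$.

\begin{lemma}[Quadrature]\label{lem:quad}
Let $D_\tau\le N\le\infty$, and write $\alpha=\alpha_\tau(N)$ and $\beta=\beta_\tau(N)$.
\begin{enumerate}[label=(\alph*)]
\item In degrees at most $2\tau$, $\lambda_N$ agrees with a probability measure on $[-1,\alpha]$.
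\item In degrees at most $2\tau+1$, $\lambda_N$ agrees with a probability measure on $[-\beta,\beta]$.
\item We have $\alpha\le\beta\le1$, and $\alpha<\beta$ if $N>D_\tau$. For $n<\tau$, $K_n$ is positive on $[\alpha,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A multiple of $1+r$ has even and odd parts that agree at $1$. Thus \eqref{eq:reproduce} gives
\begin{equation}\label{eq:orth}
\lambda_N((1+r)AP)=0\quad(\deg P\le\tau-1),
\qquad
\lambda_N(BP)=0\quad(\deg P\le\tau).
\end{equation}
Suppose $N>D_\tau$. By Lemma~\ref{lem:fisher}(a), $\lambda_N$ is strictly positive on nonzero polynomials of degree at most $2\tau+1$ that are nonnegative on $[-1,1]$. The usual sign-change argument then shows that all roots of $A$ and $B$ are simple and lie in $(-1,1)$.

By \eqref{eq:orth}, interpolatory quadrature at the roots of $(1+r)A$ is exact in degree $2\tau$. At the roots of $B$, which are symmetric about $0$, it is exact in degree $2\tau+1$. In both rules the weights are $\lambda_N(\ell^2)>0$, where $\ell$ is a Lagrange polynomial of degree $\tau$. This proves (a) and (b).

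Apply both rules to $(\beta-r)(1+r)(A/(r-\alpha))^2$. The first gives a positive multiple of $\beta-\alpha$. The second gives a positive number, because at most $\tau$ of its $\tau+1$ nodes are zeros. So $\alpha<\beta$. The case $N=D_\tau$ follows by letting $N\downarrow D_\tau$ and using weak compactness.

Finally, $A\le0$ at the largest root of $K_\tau$. Hence $\alpha$ is at least that root, and interlacing gives the last claim.
\end{proof}

\section{Explicit refutations}

Let $\cP$ be the cone of nonnegative combinations of the $G_n$. It contains $1+r$ and every $K_n$. It is also closed under products. Indeed, $\lambda(G_iG_jG_k)$ vanishes if $i+j+k$ is odd. Otherwise we may take $k$ even, and it is the double integral of the positive definite kernel $\hat G_i\overline{\hat G_j}\hat G_k$.

If $\varphi=\sum_j\varphi_jG_j\in\cP$ is even, then \eqref{eq:addition} gives Delsarte's identity
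\begin{equation}\label{eq:delsarte}
\sum_{a\ne b}\varphi(|z_{ab}|)
=N^2\lambda(\varphi)-N\varphi(1)+\sum_{j\ge2}\varphi_j\sum_s\Bigl|\sum_aY_{j,s}(x_a)\Bigr|^2.
\end{equation}
The constant term is $N(N-1)\lambda_N(\varphi)$. Suppose that $\deg\varphi\le2\tau$, that $\lambda_N(\varphi)>0$, and that $-\varphi(|z_{ab}|)$ is a sum of constraint terms of degree at most $4\tau$. Then \eqref{eq:delsarte} rearranges to a refutation of degree $4\tau$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $d\ge2$, $\tau\ge1$ and $N\ge D_\tau$. If $c<\beta_\tau(N)$, the quartic system has a refutation of degree $4\tau$, and the semidefinite system has one of degree $4\tau+2$. If $c<\alpha_\tau(N)$, the semidefinite system has a refutation of degree $4\tau$.
\end{theorem}

\begin{proof}
Suppose $c<\beta$, and put $f=B/(r^2-\beta^2)$. The polynomial $B$ is a positive multiple of
\[
K_{\tau+1}(r)K_{\tau-1}(\beta)-K_{\tau-1}(r)K_{\tau+1}(\beta).
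\]
By the Christoffel--Darboux formula in the variable $r^2$, $f$ is a positive combination of the $K_n(\beta)K_n$ with $n=\tau-1,\tau-3,\ldots$. So $f\in\cP$ by Lemma~\ref{lem:quad}(c). Also
\[
B=(N-D_{\tau-1})G_{\tau+1}+(D_{\tau+1}-D_{\tau-1})K_{\tau-1}\in\cP.
\]
Therefore
\[
\varphi=(r^2-c^2)f^2=Bf+(\beta^2-c^2)f^2\in\cP.
\]
Since $N>D_{\tau-1}$, equation \eqref{eq:orth} and Lemma~\ref{lem:fisher}(a) give $\lambda_N(\varphi)=(\beta^2-c^2)\lambda_N(f^2)>0$. Finally, $-\varphi(|z|)=(c^2-|z|^2)|\hat f(z)|^2$ is a quartic constraint term of degree $4\tau$. Together with \eqref{eq:simulate}, this proves the first claim.

Now suppose $c<\alpha$, and put $f=A/(r-\alpha)$. The ordinary Christoffel--Darboux formula gives $f\in\cP$ in the same way. We claim that $(1+r)A\in\cP$. For $j<\tau$, equation \eqref{eq:orth} gives
\[
N\lambda((1+r)AG_j)=A(1)G_j(1)=N(D_\tau-D_{\tau-1})G_j(1)>0.
\]
By parity, the coefficients of $G_{\tau+1}$ and $G_\tau$ have the signs of the top two monomial coefficients of
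\[
(1+r)A=(r^2+(1-\alpha)r-\alpha)f.
\]
These are nonnegative because $f\in\cP$ and $\alpha\le1$. The claim follows. Hence
\[
\psi=(r-c)(1+r)f^2=(1+r)Af+(\alpha-c)(1+r)f^2\in\cP.
\]
Its even part $\varphi$ lies in $\cP$, and $\lambda_N(\varphi)=(\alpha-c)\lambda_N((1+r)f^2)>0$.

It remains to write $-\varphi$ in terms of $M$. Let $z=z_{ab}$, let $e=\widehat{f^{[0]}}(z)$ and $o=\widehat{f^{[1]}}(z)$, and define vectors
\[
p=e\,x_b+o\,x_a,\qquad q=-(e\,x_a+\overline o\,x_b).
\]
Their entries have degree at most $2\tau-1$. With $g_s=(p_s,q_s)$, the sum $\sum_sg_s^*M(z)g_s$ is invariant and neutral, so it depends only on $|z|$. At $z=r\ge0$ it equals
\[
2c\,(e^2+o^2+2reo)-2r\bigl(r(e^2+o^2)+2eo\bigr)=-2\varphi(r).\qedhere
\]
\end{proof}

\section{The Haar pseudoexpectation without replacement}

Let $\kappa_x$ be the uniform probability measure on the circle $\{e^{i\theta}x\}$. For disjoint subsets $R$ and $S=\{i_1,\ldots,i_n\}$ of $[N]$, define a signed measure in the variables $x_S$, depending on $x_R$, by
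\[
\nu_{S|R}=\prod_{k=1}^n\Bigl(N\mu-\sum_{j\in R\cup\{i_1,\ldots,i_{k-1}\}}\kappa_{x_j}\Bigr)(dx_{i_k}).
\]
The ordering of $S$ is irrelevant. Two consecutive factors have the form $\rho(dx)(\rho-\kappa_x)(dy)$ with $\rho$ phase-invariant, and this is symmetric in $x$ and $y$. The $k$th factor has mass $N-|R|-k+1>0$.

Let $\Et[F\mid x_R]$ be the integral of $F$ against $\nu_{[N]\setminus R|R}$, normalized to mass one. The case $R=\emptyset$ defines $\Et$.

These operators satisfy the tower rule, commute with $U(d)$ and with relabelling, and do not raise degree. They preserve charges in the retained variables and annihilate polynomials with a nonzero charge in an integrated variable. A variable absent from $F$ can be integrated first and then ignored.

Two further identities will be used. If $\Phi$ is neutral in all variables, the first two factors of $\nu$ give
\begin{equation}\label{eq:pair}
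\Et[\Phi]=\lambda_N\Bigl(r\mapsto\int\Et[\Phi\mid x_1,x_2]\,d\pi_r\Bigr).
\end{equation}
Next, for a neutral polynomial $h$ on $X$, put
\[
Z_h=\sum_{a=1}^Nh(x_a)-N\mu(h).
\]
If $W$ does not involve $x_b$ for some $b\notin R$, then
\begin{equation}\label{eq:design}
\Et[Z_hW\mid x_R]=0.
\end{equation}
To see this, order $b$ last. Its factor $N\mu-\sum_{a\ne b}\kappa_{x_a}$ has mass one and integrates $Z_h$ to zero.

\section{A positivity theorem}

For $|w|\le1$, write
\[
H_F(w)=\int\Et\bigl[|F|^2\mid x_1,x_2\bigr]\,d\pi_w.
\]
Since $D_j/D_{j-1}=1+(d-1)/\lceil j/2\rceil$, we have
\begin{equation}\label{eq:ratio}
d\ge5\lceil n/2\rceil+1
\quad\Longrightarrow\quad
D_j\ge6D_{j-1}\quad(1\le j\le n).
\end{equation}
We set $D_j=0$ for $j<0$.

\begin{theorem}[Positivity without replacement]\label{thm:pos}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau\ge1$, $d\ge5\lceil\tau/2\rceil+1$ and $N\ge D_\tau$, then $\Et|F|^2\ge0$ whenever $\deg F\le2\tau$.
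\item If $\sigma\ge0$, $d\ge5\lceil\sigma/2\rceil+1$ and $N\ge6D_\sigma$, then $H_F(w)\ge0$ whenever $\deg F\le2\sigma+1$ and $|w|\le1$.
\item The conclusion of (b) also holds if $\sigma\ge1$ and $N\ge(2\sigma+2)D_\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), put $R=\emptyset$ and $t=2\tau$, and let $\pi$ be the trivial measure. In cases (b) and (c), put $R=\{1,2\}$, $t=2\sigma+1$ and $\pi=\pi_w$. Call the variables outside $R$ \emph{free}. We must show that
\[
Q(F,W)=\int\Et[\overline FW\mid x_R]\,d\pi
\]
is positive semidefinite on polynomials of degree at most $t$.

In all three cases $N>2t$, by \eqref{eq:ratio} or by $D_\sigma\ge2$. So every monomial of degree at most $2t-2$ omits a free variable. By \eqref{eq:design}, a product $Z_hP$ with $\deg P\le t-2$ is then $Q$-orthogonal to every polynomial of degree at most $t$.

\medskip\noindent\emph{Step 1: a minimal counterexample.}
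Suppose $Q(F,F)<0$, and choose $F$ so that the set $S$ of free variables it involves has the least possible size $n$. Then $n\ge1$. Different free charges are $Q$-orthogonal, so we may assume that $F$ has a charge in each free variable.

Let $V$ be the space of polynomials of degree at most $t$ with these free charges. Let $I$ be the set of all neutral free variables, including the unused ones. The group $\Sym(I)$ acts on $V$, preserving both $Q$ and the inner product of $L^2(\mu^N)$. Let $V^-$ be the span of the eigenvectors of $Q$ with negative eigenvalue. Orthogonal projection onto $V^-$ commutes with the group.

Suppose $W\in V$ is invariant under $\Sym(J)$, where $J\subseteq I$, and put $W'=\Et[W\mid x_{[N]\setminus J}]\in V$. We claim that
\begin{equation}\label{eq:descend}
Q(W',W')=Q(W,W).
\end{equation}
By inclusion--exclusion, $W$ is a polynomial, with no increase in total degree, in the variables outside $J$ and in sums $\sum_{a\in J}h(x_a)$ with $h$ a nonconstant neutral monomial. Replace each such sum by $N\mu(h)-\sum_{a\notin J}h(x_a)$. The result $W''$ does not involve $x_J$, and $W-W''$ is a sum of products $Z_hP$ as above. Alternating this fact with the tower rule gives
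\[
Q(W,W)=Q(W,W'')=Q(W',W'')=Q(W',W)=Q(W',W').
\]

Some monomial in $V$ has a nonzero projection to $V^-$. If it involves $a$ charged and $k$ neutral free variables, then $a+2k\le t$. Applying \eqref{eq:descend} to its projection gives $n\le a+k$. All $a$ charged variables belong to $S$. Consequently,
\begin{equation}\label{eq:few}
n\le t,\qquad\text{and }n\le t-1\text{ if $S$ contains a neutral variable.}
\end{equation}

Let $F^-\ne0$ be the projection of $F$ to $V^-$, and let $J=I\setminus S$. For neutral $l\in S$, the average of $F^-$ over $\Sym(J\cup\{l\})$ lies in $V^-$. It must vanish, since otherwise \eqref{eq:descend} would give a counterexample in $n-1$ free variables.

Now replace $F$ by $\Et[F^-\mid x_{[N]\setminus J}]$. By \eqref{eq:descend}, this is still a counterexample in the variables $R\cup S$. By the tower rule, the vanishing just proved becomes the mean-value identity
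\begin{equation}\label{eq:mean}
N\mu_lF=\sum_{j\in(R\cup S)\setminus\{l\}}F|_{x_l=x_j}
\qquad(l\in S\text{ neutral}).
\end{equation}
Here $\mu_l$ denotes integration of $x_l$ against $\mu$. For charged $l\in S$ we have $\mu_lF=0$.

\medskip\noindent\emph{Step 2: case (c).}
Average $|F|^2$ over $U(d)$, and integrate out the $n$ free variables one at a time. By \eqref{eq:few}, each factor of $\nu_{S|R}$ subtracts at most $t+1=2\sigma+2$ circles from $N\mu$. By Lemma~\ref{lem:fisher}(c), each integration leaves a nonnegative invariant polynomial of degree at most $2t$. So $Q(F,F)\ge0$, a contradiction. From now on we consider (a) and (b).

\medskip\noindent\emph{Step 3: a union bound.}
Norms are now taken with respect to $\pi$ and a copy of $\mu$ for each free variable present. Write $S=\{i_1,\ldots,i_n\}$ and
\[
Q_k(W)=\iint|W|^2\,d\nu_{\{i_1,\ldots,i_k\}|R}\,d\pi.
\]
Telescoping the product that defines $\nu$ gives
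\[
N^n\|F\|^2-Q_n(F)=\sum_{k=1}^n\ \sum_{j\in R\cup\{i_1,\ldots,i_{k-1}\}}
N^{n-k}\int Q_{k-1}\bigl(F|_{x_{i_k}=x_j}\bigr)\,d\mu^{n-k},
\]
where the last integral is over $x_{i_{k+1}},\ldots,x_{i_n}$.

By minimality, $Q_k\ge0$ on polynomials of degree at most $t$ for every $k<n$. The same identity in fewer variables therefore shows that $Q_k(W)\le N^k\|W\|^2$ for $k<n$, whenever $W$ has degree at most $t$ and a charge in each free variable.

Let $e=\{i,j\}$ range over the pairs in $R\cup S$ other than $R$, and put
\[
L_e=\|F|_{x_i=x_j}\|^2,\qquad L=\sum_eL_e.
\]
We have shown that $Q_n(F)\ge N^{n-1}(N\|F\|^2-L)$. Since $Q_n(F)$ is a positive multiple of $Q(F,F)$, it suffices to prove
\begin{equation}\label{eq:goal}
L\le N\|F\|^2.
\end{equation}

\medskip\noindent\emph{Step 4: estimating the diagonals.}
If $W$ has degree at most $s$ and a charge in the free variable $x_i$, then Lemma~\ref{lem:fisher}(c), applied to the $U(d)$-average of $|W|^2$, gives
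\begin{equation}\label{eq:diag}
\|W|_{x_i=x_j}\|^2\le D_{\lfloor s/2\rfloor}\|W\|^2.
\end{equation}

Fix $e$, and expand $F$ in products of spherical harmonics in the variables of $S\setminus e$. This orthogonal expansion commutes with the substitution $x_i=x_j$. Let $\omega_e$ be $|S\setminus e|$ plus the number of neutral variables in $S\setminus e$.

A nonconstant harmonic has degree at least one, and at least two if it is neutral. So a product with no constant factor has a coefficient of degree at most $t-\omega_e$. The remaining terms have total squared norm at most $\sum_{l\in S\setminus e}\|\mu_lF\|^2$. Applying \eqref{eq:diag} to each coefficient yields
\[
L_e\le D_{\lfloor(t-\omega_e)/2\rfloor}\|F\|^2+D_{\lfloor t/2\rfloor}\sum_{l\in S\setminus e}\|\mu_lF\|^2.
\]

Put $v=n+|R|$. By \eqref{eq:mean} and Cauchy--Schwarz,
\[
\sum_{l\in S}\|\mu_lF\|^2\le\frac{2(v-1)}{N^2}L.
\]
Each $l$ lies outside at most $\binom{v-1}2$ pairs. Summing over $e$ therefore gives
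\begin{equation}\label{eq:bootstrap}
(1-\theta)L\le\Lambda\|F\|^2,
\qquad
\Lambda=\sum_eD_{\lfloor(t-\omega_e)/2\rfloor},
\qquad
\theta=\frac{(v-1)^2(v-2)D_{\lfloor t/2\rfloor}}{N^2}.
\end{equation}
If $S$ has no neutral variable, we may take $\theta=0$.

\medskip\noindent\emph{Step 5: case (a).}
For $n\le2$, inequality \eqref{eq:goal} follows from \eqref{eq:diag}. For $n\ge3$, we have $\omega_e\ge n-2$, so \eqref{eq:ratio} gives
\[
\Lambda/D_\tau\le\binom n2 6^{-\lceil(n-2)/2\rceil}.
\]
The right side is $1/2$ for $n=3$, is $1$ for $n=4$, and is at most $5/12$ for $n\ge5$. This proves \eqref{eq:goal} if $S$ has no neutral variable.

Suppose it has one. For $n=4$, the three pairs avoiding that variable have $\omega_e\ge3$. Thus, for every $n\ge3$,
\[
\Lambda/D_\tau\le\frac36+\frac3{36}=\frac7{12}.
\]
By \eqref{eq:few} and $N\ge D_\tau\ge6^\tau$, we have $\theta\le(2\tau-2)^3/6^\tau<1/3$. Hence $L\le\frac78D_\tau\|F\|^2$.

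\medskip\noindent\emph{Step 6: case (b).}
There are $2n$ pairs meeting $R$, with $\omega_e\ge n-1$, and $\binom n2$ other pairs, with $\omega_e\ge n-2$. Therefore
\[
\Lambda/D_\sigma\le2n\,6^{-\lfloor(n-1)/2\rfloor}+\binom n2 6^{-\lfloor(n-2)/2\rfloor}.
\]
The right side equals $2,5,4$ for $n=1,2,3$. For $n\ge2$ it does not increase when $n$ is replaced by $n+2$. So $\Lambda\le5D_\sigma$. If $S$ has a neutral variable, then \eqref{eq:few} gives
\[
\theta\le\frac{(2\sigma+1)^2\,2\sigma}{6^{\sigma+2}}\le\frac1{12}.
\]
In either event $L\le\frac{60}{11}D_\sigma\|F\|^2\le N\|F\|^2$.
\end{proof}

\section{Exact thresholds and a separation of the two formulations}

\begin{theorem}[Exact coherence thresholds]\label{thm:main}
Let $d\ge2$, $\tau\ge1$ and $c>0$. Assume that
\[
d\ge5\lceil\tau/2\rceil+1\ \text{ and }\ N\ge D_\tau,
\qquad\text{or that}\qquad
N\ge(2\tau+2)D_\tau.
\]
\begin{enumerate}[label=(\alph*)]
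\item The quartic system has a refutation of degree $4\tau$ if and only if $c<\beta_\tau(N)$.
\item The semidefinite system has a refutation of degree $4\tau$ if and only if $c<\alpha_\tau(N)$.
\item Suppose also, under the first assumption, that $N\ge6D_\tau$. Then each system has a refutation of degree $4\tau+2$ if and only if $c<\beta_\tau(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The refutations come from Theorem~\ref{thm:upper}. We show that $\Et$ is a pseudoexpectation in the remaining cases.

Write the degree as $2T$, with $T\in\{2\tau,2\tau+1\}$. By Lemma~\ref{lem:fisher}(b), $H_F$ restricts to a polynomial of degree at most $\deg F$ on $[-1,1]$. We have
\begin{equation}\label{eq:two}
\Et|F|^2\ge0\quad(\deg F\le T),
\qquad
H_F\ge0\quad(\deg F\le T-1).
\end{equation}
For $T=2\tau$ under the first assumption, use Theorem~\ref{thm:pos}(a), and Theorem~\ref{thm:pos}(b) with $\sigma=\tau-1$. In the other cases, Theorem~\ref{thm:pos}(b) or (c) with $\sigma=\tau$ gives $H_F\ge0$ for $\deg F\le2\tau+1$. Splitting $F$ by charges and using \eqref{eq:pair} and Lemma~\ref{lem:quad}(b) then gives $\Et|F|^2\ge0$.

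By symmetry, it remains to check the constraint on $z=z_{12}$.

First let $c\ge\beta_\tau(N)$. Let $C(z)$ be any nonconstant Hermitian matrix polynomial in $z,\overline z$ that is positive semidefinite for $|z|\le c$. Consider an allowed term $\Phi=g^*Cg$, so that $\deg g\le T-1$. On the support of $\pi_w$ with $|w|\le c$, the matrix $C$ is constant and $\Phi$ is a sum of squares of linear combinations of entries of $g$. By \eqref{eq:two},
\[
\int\Et[\Phi\mid x_1,x_2]\,d\pi_w\ge0.
\]
Average $\Phi$ over all phases and apply \eqref{eq:pair}. This gives $\Et[\Phi]=\lambda_N(H)$, where $\deg H\le T$ and $H(r)\ge0$ for $|r|\le\min(c,1)$. Lemma~\ref{lem:quad}(b) shows that $\Et[\Phi]\ge0$. This proves (a) and (c).

Now let $T=2\tau$ and $c\ge\alpha_\tau(N)$, and let $g=(p,q)$ have degree at most $2\tau-1$. Since $\Et$ annihilates charged terms, we may assume that $p$ and $q$ have charges in every variable and that $\overline p\,zq$ is neutral. Put
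\[
O(r)=2\operatorname{Re}\int\Et[\overline pq\mid x_1,x_2]\,d\pi_r.
\]
Replacing $x_2$ by $-x_2$ shows that $O$ is odd and that $H_p,H_q$ are even. Moreover $H_{p-q}=H_p+H_q-O$. As $\lambda_N$ vanishes on odd polynomials, \eqref{eq:pair} gives
\[
\Et[g^*M(z)g]=\lambda_N\bigl(cH_p+cH_q+rO\bigr)=\lambda_N\bigl((c-r)H_{p-q}\bigr).
\]
This is nonnegative by \eqref{eq:two} and Lemma~\ref{lem:quad}(a).
\end{proof}

For $N>D_\tau$ we have $\alpha_\tau(N)<\beta_\tau(N)$. Throughout that part of the range of the theorem, the semidefinite encoding is therefore strictly weaker in degree $4\tau$. For instance, when $N>d\ge6$, the quartic encoding proves the Welch bound in degree four, while the semidefinite encoding proves only its square.

\begin{remark}[Other encodings]
Under the hypotheses of Theorem~\ref{thm:main}, its proof shows that no encoding by matrix polynomials $C(z_{ab})$ that are positive semidefinite for $|z_{ab}|\le c$ improves on $\beta_\tau(N)$ in degree $4\tau$. Substituting $P_a=x_ax_a^*$ gives the same limitation in degree $2\tau$ for rank-one projector variables with constraints $\operatorname{Tr}(P_aP_b)\le c^2$.
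\end{remark}

\section{Consequences for bases, designs and large codes}

We first return to the setting of \cite{Sarkar}. In the \emph{basis systems}, the vectors form $m$ orthonormal bases, and the coherence constraints are imposed between different bases.

\begin{corollary}[Haar multipliers in every degree]\label{cor:haar}
Let $d\ge2$ and $\tau\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Take finitely many independent Haar-random bases, and let $x,y$ belong to two different ones. With respect to $L^2$ norms, the form
\[
(p,q)\longmapsto\E[\overline p\,\ip xy\,q]
\]
has norm $\alpha_\tau(\infty)$ on polynomials of degree at most $2\tau-1$, and norm $\beta_\tau(\infty)$ on polynomials of degree at most $2\tau$.
\item The semidefinite basis system has a degree-$4\tau$ refutation for some $m$ if and only if $c<\alpha_\tau(\infty)$. For the quartic basis system in degree $4\tau$, and for either system in degree $4\tau+2$, the condition is $c<\beta_\tau(\infty)$.
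\end{enumerate}
\end{corollary}

\begin{proof}
Conditioning Haar bases on $x$ and $y$ preserves their charges and does not raise degree. Indeed, averaging over the other columns of the basis containing $x$ produces a polynomial of no larger degree in $x$ and $I-xx^*$, by the first fundamental theorem. For a true expectation, \eqref{eq:two} is automatic. So the proof of Theorem~\ref{thm:main} applies with $\E$ and $\lambda$ in place of $\Et$ and $\lambda_N$. At or above the stated thresholds, Haar bases therefore give a pseudoexpectation for every $m$.

The form in (a) has norm at most $c$ exactly when $\E[g^*Mg]\ge0$ for all $g$ of the given degree. This gives the upper bounds in (a). Below the thresholds, the test vectors in the proof of Theorem~\ref{thm:upper}, taken with $N=\infty$, violate this inequality, because $\lambda(\varphi)>0$. They involve only $x$ and $y$, so (a) follows.

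Finally, if $c$ is below a threshold for $N=\infty$, it is below that threshold for $N=md$ with $m$ large. The refutation of Theorem~\ref{thm:upper} then applies, since a constraint term for two vectors in one basis is a sum of squares modulo their orthogonality.
\end{proof}

In degrees $1,2,3,4$, the multiplier norms are
\[
\frac1d,\qquad\frac1{\sqrt d},\qquad\frac{1+\sqrt{4d+5}}{2(d+1)},\qquad\sqrt{\frac2{d+1}}.
\]
The first is the constant of \cite[Theorem 6.1]{Sarkar}.

Unit vectors form a \emph{projective $\tau$-design} when $Z_h=0$ for every nonconstant neutral monomial $h$ of degree at most $2\tau$.

\begin{corollary}[Designs]\label{cor:design}
Let $d\ge5\lceil\tau/2\rceil+1$. The equations for an $N$-point projective $\tau$-design in $\C^d$ have a refutation of degree $4\tau$ if and only if $N<D_\tau$.
\end{corollary}

\begin{proof}
If $N\ge D_\tau$, then $N>4\tau$. By \eqref{eq:design} and Theorem~\ref{thm:pos}(a), $\Et$ is a pseudoexpectation. If $N<D_\tau$, take $\varphi=K_\tau^2$ in \eqref{eq:delsarte}. Modulo the design equations, it gives
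\[
\sum_{a\ne b}|\hat K_\tau(z_{ab})|^2=ND_\tau(N-D_\tau)<0.\qedhere
\]
\end{proof}

For $d\ge3$ and $\tau\ge4$, no design with $N=D_\tau$ exists \cite{BH,Hoggar89}. In the range of the corollary, degree $4\tau$ cannot prove this. The next statement shows that the error can even be exponential.

\begin{corollary}[An exponential gap in linear degree]
Let $c=0.7$ and let $d$ be sufficiently large. There is an $N>2^{1.55d}$ for which neither system has a refutation of degree $8\lfloor(d-1)/5\rfloor$. However, at most $2^{1.54d}$ unit vectors in $\C^d$ can have coherence at most $0.7$.
\end{corollary}

\begin{proof}
Take $\tau=2\lfloor(d-1)/5\rfloor$ and $N=D_{\tau+1}$. Stirling's formula gives $\log_2N=(1.5600\ldots+o(1))d$. By \eqref{eq:AB}, $\beta_\tau(N)$ is the largest root of $K_{\tau+1}$. The monic recurrence coefficients of the generalized Gegenbauer polynomials $K_n$ are \cite{Chihara}
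\[
b_{2j-1}=\frac{j(j+d-1)}{(2j+d-2)(2j+d-1)},
\qquad
b_{2j}=\frac{j(j+d-1)}{(2j+d-1)(2j+d)}.
\]
For $j\le d/5$, these are at most $6/49+o(1)$. Bounding the norm of the Jacobi matrix gives $\beta_\tau(N)\le2\sqrt6/7+o(1)<0.7$. Now apply Theorem~\ref{thm:main}.

Kabatiansky and Levenshtein \cite{KL} proved that a spherical code in $\R^n$ with fixed minimal angle $\theta\le60^\circ$ has at most
\[
2^{(-\frac12\log_2(1-\cos\theta)-0.099+o(1))n}
\]
points. Taking $n=2d$ and $\cos\theta=0.7$ gives the second claim.
\end{proof}

\section{Scope and limitations}

The hypothesis $N\ge D_\tau$ ties the degree to the number of vectors. We make no claim about degree $4\tau$ when $N<D_\tau$. There $\Et$ is not positive, since $\Et|\hat K_\tau(z_{12})|^2<0$ by \eqref{eq:reproduce}. Higher-degree linear and semidefinite programs are known to improve Levenshtein's bounds in many cases \cite{BV,BDHSS}.

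Two ranges with $N\ge D_\tau$ remain open. For $d\le5\lceil\tau/2\rceil$, we need $N\ge(2\tau+2)D_\tau$. For larger $d$, degree $4\tau+2$ is not settled when $N<\min(6,2\tau+2)D_\tau$. We do not know whether these restrictions are necessary. As in \cite{Sarkar}, refutations use one inequality constraint in each term, and products of constraints on different pairs are not covered.

For systems with orthonormality equations, Corollary~\ref{cor:haar} decides whether a given degree bounds the number of bases, but it does not find the best such bound. In particular, we say nothing about the degree needed in dimension six, where computer-assisted exclusions of seven mutually unbiased bases have since been reported \cite{OpenAI,YLLD}.

\end{document}
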